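\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Asymptotically Time-Optimal Sweeping Control of a Crowd of Equal Discs or Spheres by a Vanishing Fraction of Its Members}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article concerns the minimum-time evacuation of $N$ equal hard spheres in dimension two or three, when a coordinator selects and directs only some of them, the {\it stewards}. The others obey a sweeping process with a {\it truncated normal cone}: they follow a common Lipschitz velocity field, and depart from it only when pushed. We assume smooth walls, a connected unbounded free space, a spontaneous speed below the truncation level, and a fixed, arbitrarily small, relative clearance at the initial time. The net push on each undirected individual is bounded, while the force exerted by a steward is not.
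Let the radius tend to zero at fixed total volume, and assign to each individual a path that respects the velocity bound. We prove that $o(N)$ stewards can make everyone follow these paths, with a uniformly vanishing error, if and only if their limit density never exceeds the optimal packing density. Consequently, the minimum evacuation time with any fixed positive fraction of stewards is asymptotically the same as under full control, and we identify its limit. In the proof, the stewards take the crowd apart by pushing alone, and rebuild it as rigid moving groups.
\end{abstract}

\section{Introduction}

In this article, we determine what a coordinator can achieve with a large congested crowd by directing a vanishing fraction of it, the remainder being moved by a sweeping process. Our starting point is the time-optimal bilevel sweeping problem of Pereira and Khalil \cite{PK}; see also \cite{KP,CKMNP}. There, the population comes divided into groups. Each group is enclosed in a set which the coordinator translates, and which drags the group through a truncated normal cone. These works study existence and necessary conditions for a fixed number of groups. Two questions on which the value of the paradigm depends are left aside. An actual crowd has no enclosures: can the moving sets be made out of a few of its members? And how much time is lost by steering these sets instead of each person? For equal small spheres with some initial clearance, and under the other assumptions H1--H4 below, we show that the sets can be made, and that asymptotically no time is lost.

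Sweeping processes go back to Moreau \cite{Moreau}. Maury and Venel \cite{MV} used them to describe non-overlapping discs, whose velocities are the feasible ones closest to the spontaneous ones. Necessary conditions for the optimal control of this model, and of more general prox-regular sweeping processes, can be found in \cite{CM,CMNP}. Its macroscopic counterpart \cite{MRS} replaces non-overlapping by a bound on the density. The passage from one to the other has been proved in dimension one \cite{KMW}, while \cite{MRSV} explains why it should not be expected for an uncontrolled planar crowd, which may jam. Control by few agents has been studied for interactions at a distance \cite{FPR,ABCK,BMN}, and minimum-time control by a localized vector field for crowds without congestion \cite{DMR}. In the present setting, a steward acts only on those it touches, and it cannot pull.

Let us state the problem. We take $n\in\{2,3\}$, a closed free space $Q\subset\R^n$, and denote by $d(x)$ the distance from $x$ to the walls $\R^n\setminus Q$. The individuals are balls of radius $\eps$, whose centers $x_1,\dots,x_N$ start at given points $x_i^0$ and satisfy, at all times,
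\begin{equation}\label{con}
|x_i-x_j|\ge 2\eps\quad (i\ne j),\qquad d(x_i)\ge\eps .
\end{equation}
They share a spontaneous velocity $f:\R^n\to\R^n$, which need not lead to an exit. The safe region is $E=\{x:|x|\ge R\}$, and $M>0$ is the truncation level. There are two levels:
\begin{itemize}
\item At the upper level, the coordinator chooses a set $S\subset\{1,\dots,N\}$ of {\it stewards}, and their Lipschitz trajectories $y=(x_i)_{i\in S}$.
\item At the lower level, the remaining individuals, called {\it followers}, deviate from $f$ at each instant as little as (\ref{con}) permits, in the sense of least squares.
\end{itemize}
Written with multipliers, and with the reactions truncated, the lower level reads
\begin{align}
(P_L(y))\qquad &\dot x_i=f(x_i)+\sum_{j\ne i}\lambda_{ij}(x_i-x_j)+\mu_i\nabla d(x_i)&&\mbox{a.e.},\ i\notin S,\label{dyn}\\
&|\dot x_i-f(x_i)|\le M&&\mbox{a.e.},\ i\notin S,\label{trunc}
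\end{align}
together with (\ref{con}) and the initial condition. The functions $\lambda_{ij}=\lambda_{ji}$ and $\mu_i$ are nonnegative and integrable, and vanish where the corresponding constraint is inactive. Thus, $(P_L(y))$ is a sweeping process $\dot x\in f(x)-N^M_{C(y)}(x)$. Its moving set $C(y)$ is given by (\ref{con}), and the cone generated by the active constraints is truncated individual by individual. For $\alpha\in(0,1]$, the upper level problem is
\begin{align*}
(P_H^\alpha)\qquad&\mbox{Minimize } T\\
\mbox{subject to}\quad&\#S\le\alpha N,\qquad |\dot x_i-f(x_i)|\le M\ \mbox{ a.e. in }[0,T],\ i\in S,\\
&(x_i)_{i\notin S}\mbox{ solves }(P_L(y)),\qquad x_i(T)\in E,\ \ i=1,\dots,N.
\end{align*}
Its infimum is denoted by $T_\eps(\alpha)$. The case $\alpha=1$ is that of full control. An {\it admissible process} is a set $S$ and a motion from $(x_i^0)$ that satisfies (\ref{con}), equation (\ref{dyn}) for $i\notin S$, and the bound (\ref{trunc}) for all $i$.

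\begin{remark}
In contrast with \cite{PK}, the followers have no control of their own, and so they do not cooperate. By Proposition \ref{p:lower}, the motion of the stewards determines theirs uniquely. The stewards obey the same velocity bound as everybody else but, like the moving set in \cite{PK}, they do not yield to pressure. This feature is essential. Mutual forces cancel when (\ref{dyn}) is summed over the followers. Hence, away from the walls, a mean deviation from $f$ of order one requires from the stewards a total force of order $N$.
\end{remark}

Section \ref{s:main} contains the assumptions and the results, and Section \ref{s:proof} their proofs. Some open questions are collected in Section \ref{s:concl}. Three auxiliary propositions are proved in the Appendix.

{\bf Notation.} $|x|$ and $|x|_\infty$ are the Euclidean and the maximum norms, $B_r$ is the open ball of radius $r$ about the origin, and $|A|$ is the volume of a set $A$. The optimal packing density is $\Delta=\pi/\sqrt{12}$ for $n=2$, \cite{FT}, and $\Delta=\pi/\sqrt{18}$ for $n=3$, \cite{Hales}. This means that a cube of side $L$ contains at most $(\Delta+o(1))L^n/|B_1|$ points at mutual distances at least $2$, as $L\to\infty$. The bound is attained by the lattice $\Lambda$ generated by $2e_1,\dots,2e_n$, where the $e_k$ are unit vectors with $\langle e_k,e_l\rangle=1/2$ for $k\ne l$. The radius $\eps$ tends to zero along a sequence, and is usually omitted as an index.

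\section{Main Theorem}\label{s:main}

We first list the assumptions, and then state a tracking theorem and its consequence for $(P_H^\alpha)$.

\begin{itemize}
\item[H1] $Q$ is connected and is the closure of an open set with $C^\infty$ boundary. The closure of $\R^n\setminus Q$, which may be empty, lies in $B_R$.
\item[H2] $f$ is Lipschitz continuous, and $c_0:=\frac12(M-\sup|f|)>0$.
\item[H3] For some $\delta>0$ independent of $\eps$, the open balls of radius $(1+\delta)\eps$ about the points $x_i^0$ are disjoint and lie in $Q\cap B_R$.
\item[H4] The measures $|B_\eps|\sum_i\delta_{x_i^0}$ converge weakly to a nonzero measure $\rho_0$.
\end{itemize}

\begin{remark}
H1 describes a building with any arrangement of rooms, obstacles and doors. H2 lets a push overcome the spontaneous motion. In H3, $\delta$ may be arbitrarily small, and nothing else is asked of the microscopic arrangement. In particular, the crowd may be much too dense for a steward to walk through it. By H4, $N\eps^n$ has a positive limit.
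\end{remark}

Let $\Omega_T$ be the set of Lipschitz paths $\gamma:[0,T]\to Q$ with $|\dot\gamma-f(\gamma)|\le M$ a.e., endowed with the uniform distance. Since the velocity sets are convex, its closed bounded subsets are compact.

\begin{definition}[Plan]
A {\it plan} assigns, for each $\eps$, a path $\gamma_i\in\Omega_T$ to each individual, in such a way that $\max_i|\gamma_i(0)-x_i^0|\to0$. The paths may collide. A sequence of admissible processes {\it tracks} the plan if
\[
\max_{1\le i\le N}\ \max_{0\le t\le T}|x_i(t)-\gamma_i(t)|\to0 .
\]
\end{definition}

\begin{theorem}\label{t:main}
Let $n\in\{2,3\}$, and let H1--H4 hold. For any $T>0$ and any plan, the following conditions are equivalent.
\begin{itemize}
\item[1.] Density bound. For each $t\in[0,T]$, every weak limit point of $|B_\eps|\sum_i\delta_{\gamma_i(t)}$ has density at most $\Delta$.
\item[2.] Full control. The plan is tracked by admissible processes in which everyone is a steward.
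\item[3.] Sparse control. The plan is tracked by admissible processes with $\#S/N\to0$.
\end{itemize}
\end{theorem}

The substance of the theorem lies in condition 3. It concerns every individual, and it covers plans in which neighbors have different destinations, or in which streams cross at total density $\Delta$.

Let $T^*$ be the infimum of the times $T$ for which there is a measure $P$ on $\Omega_T$ such that, for all Borel sets $A$ and all $t\in[0,T]$,
\begin{equation}\label{macro}
P\{\gamma(0)\in A\}=\rho_0(A),\qquad P\{\gamma(t)\in A\}\le\Delta|A|,\qquad P\{\gamma(T)\notin E\}=0 .
\end{equation}
For each $T$, this is a linear feasibility problem. The measure $\rho_0$ does not see a few remote individuals. We therefore also introduce $D_\eps$, the least $T$ such that each $x_i^0$ is joined to $E$ by a path in $\Omega_T$.

\begin{theorem}\label{t:time}
Let $n\in\{2,3\}$, and let H1--H4 hold. Then $T^*$ is finite, $D_\eps$ is bounded, and, for every $\alpha\in(0,1]$,
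\[
T_\eps(\alpha)-\max\{T^*,D_\eps\}\to0 .
\]
The same holds with $\alpha$ replaced by a suitable sequence $\alpha_\eps\to0$.
\end{theorem}

\section{Proof of the Main Theorem}\label{s:proof}

Condition 3 implies condition 2, since any follower may be declared a steward. Condition 2 implies condition 1, by (\ref{con}) and the definition of $\Delta$ applied on each cube. The remaining implication takes five steps.

\begin{itemize}
\item[Step 1.] The lower level is shown to be well posed near a generic rigid formation of stewards.
\item[Step 2.] A single steward can scatter any finite cluster, given enough room. This follows from a monotone quantity and a degree argument.
\item[Step 3.] In time $O(\eps)$, a small fraction of stewards turns the whole crowd into {\it crates}. These are cubic pieces of the optimal lattice packing, with stewards on their surface. The room required by Step 2 is obtained by caging parts of the crowd and moving them aside.
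\item[Step 4.] Crates behave as fully controlled cubes. We show how cubes can be rearranged quickly, and how streams of cubes can cross.
\item[Step 5.] These motions are concatenated, and Theorem \ref{t:time} is deduced.
\end{itemize}

Caging is a familiar idea in robotic manipulation, see \cite{PCK}. Step 4 adapts the bounded stretch routing of Demaine et al.\ \cite{DFKMS}, and uses an iterated lamination in the spirit of Shnirelman's approximation of generalized flows \cite{Shn}.

In Steps 1--3, except in the statement of Proposition \ref{p:box}, lengths and times are divided by $\eps$. The radius is then $1$, and velocities are unchanged.

\subsection{Lower Level Dynamics near a Rigid Formation}

For a finite set $Z\subset\R^n$ and an integer $m$, let
\[
C_Z=\{\xi\in(\R^n)^m:\ |\xi_i-\xi_j|\ge2\ (i\ne j),\ \ |\xi_i-z|\ge2\ (z\in Z)\}.
\]
A {\it contact force} at $\xi$ is a vector $F$ with components
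\[
F_i=\sum_{j\ne i}\lambda_{ij}(\xi_i-\xi_j)+\sum_{z\in Z}\lambda_{iz}(\xi_i-z),
\]
where the multipliers are symmetric, nonnegative, and carried by pairs at distance $2$. We call $Z$ {\it $m$-regular} if, at every $\xi\in C_Z$, the equality $F=0$ forces all multipliers to vanish. Such a set is also $m'$-regular for $m'<m$, since the extra balls can be put far away.

Suppose that stewards occupy $Z+\bar y(t)$, and interact with $m$ followers, far from the walls and from everyone else. The positions of the followers relative to $\bar y$ solve
\begin{equation}\label{rel}
\dot\xi=g(t,\xi)+F,\qquad \xi\in C_Z,\qquad F\mbox{ a contact force at }\xi,
\end{equation}
where $g_i$ is the spontaneous velocity of follower $i$ minus $\dot{\bar y}$.

\begin{proposition}\label{p:lower}
{\rm (i)} Under H1--H2, and for small $\eps$, $(P_L(y))$ has at most one solution.

{\rm (ii)} The empty set and singletons are $m$-regular. For any $Z$, the set $\sigma Z$ is $m$-regular for all but finitely many $\sigma>0$.

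{\rm (iii)} Let $Z$ be $m$-regular, and let $g$ be bounded, measurable in $t$, and uniformly Lipschitz in $\xi$. Then (\ref{rel}) has a unique solution from each point of $C_Z$. Its multipliers are bounded, and $|F|\le|g|$ a.e. Solutions corresponding to two such fields $g$, $g'$ satisfy
\begin{equation}\label{stab}
|\xi(t)-\xi'(t)|\le e^{Ct}\Big(|\xi(0)-\xi'(0)|+\int_0^t|g(s,\xi(s))-g'(s,\xi'(s))|\,ds\Big),
\end{equation}
where $C$ depends only on $Z$, $m$, and a bound on $|g|$ and $|g'|$.
\end{proposition}

The proof is in the Appendix.

\subsection{Scattering a Cluster with One Steward}

A follower in a compact cluster cannot in general be removed without disturbing the others, since it may be that every available push drives it inwards. The next result overcomes this difficulty.

\begin{proposition}\label{p:scatter}
Given $m$ and $r,D,c>0$, there are $\Theta,\eps_0>0$ with the following property. Consider an isolated system formed by a steward and $m$ followers within distance $r$ of it. Suppose that, in some translating frame, the spontaneous speeds of the followers remain below $\eps_0$. Then the steward has a motion of duration at most $\Theta$, after which all $m+1$ individuals are more than $D$ apart. During this motion, all speeds in that frame are at most $c$.
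\end{proposition}

\begin{proof}
We may take $D\ge10$. Assume first that the spontaneous velocity is zero. A {\it state} is the vector $\xi\in C_{\{0\}}$ of the positions relative to the steward, and we put $\xi_0=0$. Call a state {\it good} if some Lipschitz motion of the steward leads from it to a state whose mutual distances all exceed $D$. A state that can be steered to a good one is good. By (\ref{stab}), the good states form an open subset of $C_{\{0\}}$.

We prove by induction on $m$ that every state is good. If $m=1$, the steward walks away. Let $m\ge2$. In a {\it run}, the steward moves forever with a constant unit velocity $e$. The run {\it escapes} if, at some time, $\langle\xi_i,e\rangle<0$ for all $i\ge1$. By uniqueness, the followers are at rest from then on, and these inequalities persist.

\smallskip
\noindent a) {\it If the diameter of the set of followers is unbounded along a run, its initial state is good.}

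Choose times at which the diameter tends to infinity, and along which each difference $\xi_i-\xi_j$, $0\le i,j\le m$, either converges or tends to infinity. The individuals split into clusters which recede from one another. Each cluster has a limit shape and fewer than $m$ followers. To every limit shape that lacks the steward, add one at a fixed position far from its convex hull. All the resulting states are good, by induction, and so are nearby states.

At a sufficiently late time of our sequence, the steward can therefore scatter the clusters one after the other, beginning with its own. Each operation takes place in a region of bounded size, and does not reach the other clusters. Between two operations the steward touches nobody, because it can walk around individuals that are more than $10$ apart.

\smallskip
\noindent b) {\it If a run does not escape, its initial state is good.}

By a), we may assume that the diameter stays below some $D_1$. When the steward touches a follower, $|\xi_i|\le D_1+2$ for all $i$. At other times the followers are at rest. Their coordinates orthogonal to $e$ are then constant, while $\langle\xi_i,e\rangle$ decreases and, as the run does not escape, stays at least $-D_1$. Thus, the orbit $\xi(\cdot)$ is bounded.

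Let $\Pi$ be the orthogonal projection onto $e^\perp$, and $I(\xi)=\sum_i|\Pi\xi_i|^2$. Since $g_i=-e$, equation (\ref{rel}) gives
\begin{equation}\label{virial}
\frac12\frac{d}{dt}I(\xi)=\sum_{0\le i<j\le m}\lambda_{ij}\,|\Pi(\xi_i-\xi_j)|^2\ge0 .
\end{equation}
By (\ref{stab}), the runs with velocity $e$ define a continuous semiflow. Hence the orbit of any $\omega$-limit point $\xi^\infty$ is bounded, and $I$ is constant on it. By (\ref{virial}), forces along this orbit act only between individuals with the same projection. All the projections are therefore constant. Moreover, the followers with a given nonzero projection receive no total force, so their barycenter recedes from the steward at unit speed. As the orbit is bounded, there are no such followers. In the state $\xi^\infty$, all individuals thus lie on one line.

From $\xi^\infty$, the steward leaves this line at a right angle, walks until it faces follower $1$, and runs towards the center of that follower, perpendicularly to the line. The other centers are at distance at least $2$ from the line of this run. So the unique solution carries follower $1$ forever and leaves the others at rest. By a), $\xi^\infty$ is good. By openness, the original run passes through a good state.

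\smallskip
\noindent c) {\it Conclusion of the induction.}

Suppose that some state is not good. Then no state reachable from it is good and, by b), every run from such a state escapes. After a first run, the steward is far from the followers, which rest at points $p_1,\dots,p_m$. Choose a unit vector $e$, and an origin such that $\langle p_i,e\rangle>2$ for all $i$. The steward can walk to any $p\in e^\perp$ without contact, and then run along $p+te$.

Fix $r_1>2+\max_i|p_i|$. By (\ref{stab}), compactness, and the persistence of escape, there is $t_1>\langle p_1,e\rangle$ at which all the runs with $|p|\le r_1$ have escaped. On the cylinder $\{p\in e^\perp:|p|\le r_1\}\times[0,t_1]$, consider the continuous maps
\[
H(p,t)=x_1(t;p)-p-te,\qquad H_0(p,t)=p_1-p-te ,
\]
where $x_1(t;p)$ is the position of follower $1$. They agree where $t=0$ or $|p|=r_1$. Where $t=t_1$, both have a negative component along $e$. So the linear homotopy between them does not vanish on the boundary of the cylinder. The affine bijection $H_0$ has its zero in the interior, and hence $H$ has Brouwer degree $\pm1$. This is impossible, since $|H|\ge2$. Every state is therefore good.

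\smallskip
\noindent d) {\it Uniformity.}

Without spontaneous velocity, (\ref{rel}) is invariant under a change of time scale. We may thus keep the speed of the steward below $c/(2\sqrt m)$. By (\ref{stab}), a motion that scatters one state also scatters nearby states, and does so in the presence of a sufficiently small spontaneous velocity. Finitely many motions then serve for the compact set of states with $\max_i|\xi_i|\le r$. This yields $\Theta$ and $\eps_0$. The bound on the speeds follows from $|F|\le|g|$, after decreasing $\eps_0$.
\end{proof}

\subsection{Packing the Crowd into Rigid Moving Sets}

For large $L_0$, put $\Sigma=\Lambda\cap\{|z|_\infty\le L_0/2-1\}$ and $m_0=\#\Sigma$. Then
\begin{equation}\label{eff}
m_0|B_1|/L_0^n\to\Delta\qquad\mbox{as }L_0\to\infty .
\end{equation}
A site $z\in\Sigma$ is {\it inner} if all the points $z\pm2e_k$ belong to $\Sigma$. Only $O(L_0^{n-1})$ sites are not inner.

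A {\it complete crate} consists of $m_0$ individuals occupying a translate of $\Sigma$, with stewards at all the sites that are not inner. An {\it incomplete crate} consists of stewards only, and occupies a proper subset of a translate of $\Sigma$. The translation vector is the center of the crate. Its balls lie in the cube of side $L_0$ about the center, and by the volume of a crate we mean the volume of that cube.

\begin{lemma}\label{l:crate}
Any Lipschitz translation of a crate satisfies (\ref{dyn}) with bounded multipliers.
\end{lemma}

\begin{proof}
Start at a follower, and go along the lattice row in the direction $-e_k$ up to the first steward. Give the multiplier $a/2\ge0$ to each contact on the way. This produces the force $ae_k$ on the chosen follower, and no net force on any other follower. The opposite row produces $-ae_k$. By superposition, any family of forces on the followers is obtained.
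\end{proof}

To make room locally we use the following deformation.

\begin{lemma}\label{l:exp}
Let $\kappa\in(0,1)$, $A\ge1$ and $r>0$. There are $r'$ and maps $G_s:\R^n\to\R^n$, affine in $s\in[0,1]$, with $G_0={\rm id}$ and
\[
|G_s(x)-G_s(x')|_\infty\ge(1-\kappa)|x-x'|_\infty .
\]
Each $G_s$ preserves the cube $\{|x|_\infty\le r'\}$ and is the identity outside it. Moreover, $G_1(x)=Ax$ if $|x|_\infty\le r$, and $|G_1(x)|_\infty\ge Ar$ otherwise.
\end{lemma}

\begin{proof}
Put $a(t)=\max\{1,\min\{A,A-\kappa\log(t/r)\}\}$, $a_s=1+s(a-1)$, and $G_s(x)=a_s(|x|_\infty)x$. If $t'=|x'|_\infty\le t=|x|_\infty$, then
\[
G_s(x)-G_s(x')=a_s(t)(x-x')-(a_s(t')-a_s(t))x' .
\]
The last term has maximum norm at most $\kappa t'\log(t/t')\le\kappa(t-t')$, which gives the inequality. The other claims hold because $ta_s(t)$ is increasing, and $a(t)=1$ for large $t$.
\end{proof}

The next statement is in the original units, where a crate has side $L_0\eps$.

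\begin{proposition}\label{p:box}
Let $b$ be a bounded Lipschitz field, and let $\delta,\alpha,c>0$. There is $\delta_1>0$ such that, for every sufficiently large $L_0$, every integer $K$ and every $\vartheta>0$, there is $\Theta$ for which the following holds when $\eps$ is small.

Consider individuals with spontaneous velocity $b$, in the absence of walls. Let them start in $B_{2R}$ at mutual distances at least $2(1+\delta)\eps$, and let them be divided into $K$ classes. Then there is a motion of duration at most $\Theta\eps$, with at most $\alpha\eps^{-n}$ stewards, which satisfies (\ref{con}), (\ref{dyn}) with $b$ in place of $f$, and $|\dot x_i-b(x_i)|\le c$ for all $i$. At its end:
\begin{itemize}
\item[1)] everyone belongs to a crate, and the members of each crate are of one class;
\item[2)] the centers of the crates are at least $(1+\delta_1)L_0\eps$ apart in the maximum norm;
\item[3)] the incomplete crates have total volume at most $\vartheta$.
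\end{itemize}
\end{proposition}

\begin{proof}
We return to radius $1$. For a small $\beta>0$, define $q$, $\delta_1$, $L$, $a$ and $\bar g$ by
\[
q=\frac{1+\delta/2}{1+\delta},\qquad \frac1{1+2\delta_1}=1-\frac{(1-q)\beta}2,\qquad L=(1+2\delta_1)L_0,
\]
\[
a=\Big(\frac12-\beta\Big)L,\qquad \bar g=\frac{(1-q)\beta L}2=L-L_0 .
\]
We require $2\delta_1<\delta$, and take $L_0$ so large that $\bar g\ge13$.

Divide space into half-open cubic {\it cells} of side $L$, centered on $L\Z^n$. A cell initially contains at most $(\Delta+o(1))(1+\delta)^{-n}L^n/|B_1|$ centers. By (\ref{eff}), this is at most $m_0-1$ when $L_0$ is large. Group the cells into cubic {\it blocks} of $k^n$ cells, where $k^n\ge Km_0$. We refer to the individuals who start in a cell or block as its members.

We describe the members of a block in a frame that translates along the trajectory of $b$ issued from the center of the block. All durations and displacements below are bounded independently of $\eps$, while the rescaled field $b$ has Lipschitz constant $O(\eps)$. Thus, in its frame, the spontaneous velocity of an individual is $O(\eps)$, and the frames of blocks at a bounded distance drift relative to each other by $O(\eps)$. The distance between the origins of any two frames changes by a factor $1+O(\eps)$. We will keep a fixed positive gap between balls from different blocks, and so we may describe the motion as if all frames coincided. All operations are made slowly enough for the speeds in these frames to stay below $c/2$.

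\smallskip
\noindent a) {\it Opening moats.}

The {\it core} of a cell is the cube $\{|x|_\infty\le a\}$, in coordinates centered at the cell. Declare everyone outside the cores a steward. On $[-L/2,L/2)$, let $\phi$ be the identity on $[-a,a]$, and let it contract each of the two remaining intervals about its midpoint by the factor $q$. Extend it by $\phi(t+L)=\phi(t)+L$. Then
\[
\phi(t)-\phi(t')\ge q(t-t')\qquad\mbox{for }t>t',
\]
and the same is true of any convex combination of $\phi$ and the identity.

Move each steward linearly to the point obtained by applying $\phi$ to all its coordinates. This map fixes the cores, so all distances remain at least $2+\delta-O(\eps)$. At the end, the stewards of each cell lie in $\{a+\bar g\le|x|_\infty\le L/2-\bar g\}$. All the balls of the cell are now inside the cube of side $L_0$ about its center.

\smallskip
\noindent b) {\it Building cages.}

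Take a maximal $2$-separated subset of the surface $\{|x|_\infty=a+6\}$ containing the center of a face. The open balls of radius $2$ about its points cover the surface. By compactness, this remains true after both the subset and the surface are dilated by a factor $\sigma>1$ close to $1$. By Proposition \ref{p:lower}(ii), we can choose $\sigma$ so that the dilated subset $Z$ is $m_0$-regular, and $a':=\sigma(a+6)\le a+7$. Let $z^*\in Z$ be the center of the face. Note that $\#Z=O(L^{n-1})$.

If a core has at most $\#Z$ members, declare them all stewards and leave them in place. Otherwise, declare stewards the $\#Z$ members farthest from the center in the Euclidean norm. Send them to the sites of $Z$ one at a time, the farthest first, and fill $z^*$ last. Each of them takes the following route:
\begin{itemize}
\item It moves radially to the surface $\{|x|_\infty=a+3\}$. This does not bring it closer to the remaining members of the core, up to the drift $O(\eps)$.
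\item It follows that surface to the normal line through $z^*$, and follows this line out to the surface $\{|x|_\infty=a+10\}$. This segment is at distance at least $2$ from all other sites. The last steward stops at $z^*$.
\item It follows the outer surface, and reaches its site from outside, along the normal to a face.
\end{itemize}
Nobody is pushed during this operation. Afterwards, the centers enclosed by $Z$ cannot come within a fixed positive distance of the surface $\{|x|_\infty=a'\}$.

Each cell can now be translated as one body, by giving the same velocity to all its stewards. By Proposition \ref{p:lower}(iii), the motion inside the cage exists, and it is slow when the translation is slow. The body occupies a cube of side $L_0$, as a crate does.

\smallskip
\noindent c) {\it Unpacking a block.}

Apply Lemma \ref{l:exp} to the centers of all bodies, about the center of the block, with $r=kL$, with $(1-\kappa)(1+2\delta_1)=1+\delta_1$, and with $A$ large. The cubes remain separated by gaps of at least $\delta_1L_0$. At the end, each body of the block is alone in a cube of side $AL$.

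In each cage of the block, move all the stewards of $Z$ simultaneously by the distance $3$ along outward face normals. Their mutual distances do not decrease, since a cube is convex. Let the contents evolve as an isolated system, that is, by (\ref{rel}) with the empty formation. Their speeds are then $O(\eps)$. As their centers lie at a fixed positive depth inside the cube, their distances to the departing stewards increase. So this is indeed a solution.

Next, dilate the positions of all the stewards of the cell about its center by a large factor. One of them walks back and scatters the former contents of the cage, by Proposition \ref{p:scatter} with $D=21$. The range of that operation is bounded. We choose the dilation factor after this bound, and $A$ after the dilation factor. The members of the block are now more than $20$ apart, and are within a distance independent of $A$ from the expanded cell centers.

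A follower can now be carried exactly along any slow path. Indeed, $2n$ stewards approach it along the coordinate axes, while accompanying its drift, until they touch it. In this grip any contact force is available. The group can pass around the other individuals, and the grip is released by reversing the approach.

\smallskip
\noindent d) {\it Building crates.}

In each class, divide the members of the block into sets of size $m_0$, and at most one smaller set. The number of these future crates is at most $(m_0-1)k^n/m_0+K\le k^n$. Assign sites of $\Sigma$ to their members. Declare stewards all those assigned to sites that are not inner, all members of the smaller sets, and all members of one set of size $m_0$, if there is such a set. The latter do the carrying, and their own crate is built last. An individual who is declared a steward only now has simply imitated a follower so far.

Choose a unit vector $u$ in the interior of the cone generated by $e_1,\dots,e_n$, such that the heights $\langle z,u\rangle$, $z\in\Sigma$, are distinct. Observe that $\langle e_l,u\rangle>0$ for all $l$. We build the crates one at a time, each starting at distance $AL/4$ from a different expanded cell center. The sites are filled in order of increasing height, while the unfinished crate moves with a small constant velocity $\gamma u$.

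A follower that is already in place needs the force $\gamma u+O(\eps)$. For small $\eps$, this is a positive combination of $e_1,\dots,e_n$. As in Lemma \ref{l:crate}, it is supplied along the rows in the directions $-e_l$, whose sites are lower and hence already filled.

To fill the next site $z$, let $t_1$ be the present time plus $30/\gamma$. Let $p(\cdot)$ be the trajectory of $b$ that passes through the position of that site at time $t_1$. Relative to the crate,
\[
p(t)=z+(t_1-t)(\gamma u+O(\eps)).
\]
Each filled site $z'$ satisfies $\langle z-z',u\rangle>0$. Consequently, $|p(t)-z'|\ge|z-z'|\ge2$ from the present time up to $t_1$. The individual assigned to $z$ walks, or is carried, onto the trajectory $p$, and the carriers withdraw. We take $\gamma$ so small that any such errand lasts less than $1/\gamma$. During the errand, $p$ is more than $20$ above all filled sites. The individual then moves freely, and arrives exactly at its site at time $t_1$.

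A crate travels at most $30m_0$ while being built. This is independent of $A$, so for large $A$ it meets nothing else. The speed $\gamma$ is chosen after $A$, and $\eps$ after $\gamma$. Once all the crates of the block are finished, move them to their expanded cell centers, and reverse the deformation of Lemma \ref{l:exp}.

\smallskip
\noindent e) {\it Duration and number of stewards.}

Operations c) and d) last a bounded time, affect a bounded neighborhood of the block, and return the other bodies to their places. We perform them simultaneously for all blocks whose indices agree modulo a sufficiently large fixed integer. A bounded number of rounds treats all blocks. This gives $\Theta$, 1) and 2).

There are at most $C(\eps kL)^{-n}$ nonempty blocks, with $C=C(n,R)$. Each has at most $Ck^n(\beta L^n+L^{n-1})+(K+1)m_0$ stewards. The total is at most
\[
C'\eps^{-n}\Big(\beta+\frac1L+\frac{K+1}{k^n}\Big),
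\]
where $C'$ also depends only on $n$ and $R$. In the original units, the incomplete crates have total volume at most $CK/k^n$. It suffices to take $\beta$ small, then $L_0$ large, and then $k$ large. Note that $\delta_1$ depends only on $\beta$ and $\delta$.
\end{proof}

\subsection{Motion of the Crates}

We call a family of points {\it $\ell$-separated} if its mutual distances in the maximum norm are at least $\ell$. The following two statements concern fully controlled cubes, and are proved in the Appendix.

\begin{proposition}\label{p:route}
For every $\delta>0$ there is $C_\delta$ with the following property. Let $(p_a)$ and $(p'_a)$ be finite $(1+\delta)\ell$-separated families with $|p_a-p_a'|\le D$ for all $a$. Then the $p_a$ can be moved to the $p'_a$, with speed at most $1$ and in time at most $C_\delta(D+\ell)$, through $\ell$-separated families.
\end{proposition}

\begin{proposition}\label{p:lanes}
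Let $\delta,\eta,V>0$ and $0<\theta<(1+\delta)^{-n}$. Let $\psi$ be a smooth probability density supported in $B_\eta$, and let $W\subset\R^n$ be finite. There is $\tau_0>0$ with the following property.

Fix $\tau=T/J\le\tau_0$ with $J$ an integer, and put $t_j=j\tau$. For a sequence $\ell\to0$, consider at most $V\ell^{-n}$ indices $a$, points $p_{aj}$ in a fixed ball, and vectors $w_{aj}\in W$, such that
\begin{equation}\label{moll}
\ell^n\sum_a\psi(x-p_{aj})\le\theta\qquad\mbox{for all }x\in\R^n,\ 0\le j<J.
\end{equation}
Then, along a subsequence, there are vectors $\xi_a$ with $|\xi_a|\le\eta$, and step functions $\sigma_a$ on a finite partition independent of $a$ and $\ell$, such that the points
\[
z_a(t)=p_{aj}+\xi_a+(t-t_j)w_{aj}+\sigma_a(t),\qquad t_j\le t<t_{j+1},
\]
are $(1+\delta)\ell$-separated at all times, and
\begin{equation}\label{jumps}
\max_a|\sigma_a(0)|+\sum_{0<t<T}\max_a|\sigma_a(t+)-\sigma_a(t-)|\le\eta .
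\end{equation}
\end{proposition}

\subsection{Tracking the Plan and Passing to the Limit}

We first construct a flow that moves a plan away from the walls and lowers its density. Take a smooth field $X$ equal to $(1+A_1d)\nabla d$ in $Q$ near $\partial Q$, and equal to $A_2x$ on a neighborhood of $E$. For large $A_1$ and $A_2$, its divergence is positive near the boundary of $Q\cap B_R$. By the divergence theorem, it also has a positive integral over that set.

Choose a positive smooth function with the same integral, which agrees with ${\rm div}X$ near that boundary. The difference has zero mean and compact support in a connected open set. It is therefore the divergence of a smooth field compactly supported in that set. After adding this field to $X$, we have ${\rm div}X\ge c_1>0$ on $Q$. The flow $\Phi_s$ of $X$ increases $d$ near the walls, and satisfies, for $s>0$,
\begin{equation}\label{flow}
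d_s:=\inf_{Q}d\circ\Phi_s>0,\qquad \det D\Phi_s\ge e^{c_1s}\ \mbox{ on }Q .
\end{equation}

\medskip
\noindent a) {\it Choice of the parameters.}

Let the plan satisfy condition 1, and fix $\alpha>0$. For every sufficiently small $s>0$, we construct processes with at most $\alpha\eps^{-n}$ stewards and tracking error $O(s)$. Here the implied constant depends only on $X$, $T$, and the data of the problem. It suffices to do this along a subsequence of an arbitrary subsequence. The processes then exist for all small $\eps$, and condition 3 follows from H4 by a diagonal argument.

Choose $h>0$ so small that $d$ is smooth on $\{0<d<h\}$, and that at most $\frac\alpha2\eps^{-n}$ individuals start in $\{d\le h\}$. These will be stewards. On $Q$, let
\[
b=\chi\,c_0\nabla d+(1-\chi)f,
\]
where the cutoff $\chi\in[0,1]$ equals $1$ for $d\le h/4$ and $0$ for $d\ge h/2$. Then $|b-f|\le M-c_0$. Extend $b$ to a bounded Lipschitz field on $\R^n$. If there are no walls, take $b=f$. Let $\delta_1$ be given by Proposition \ref{p:box} for $b$, $\delta/2$, $\alpha/2$ and $c_0$. The remaining parameters are chosen in the following order.

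\begin{itemize}
\item Take $s$ so small that, for $0\le s'\le s$, the map $\Phi_{s'}^{-1}$ has Lipschitz constant at most $(1+\delta_1)/(1+\delta_1/2)$ in the maximum norm. Put $\tilde\gamma_i=\Phi_s\circ\gamma_i$. By (\ref{flow}), the limit densities of these paths are at most $e^{-c_1s}\Delta$.
\item Fix $\theta\in(e^{-c_1s},1)$, and $\delta_2\in(0,\delta_1/2]$ with $\theta<(1+\delta_2)^{-n}$.
\item Take $\eta$ so that $(1+C_{\delta_2})\eta$ is a sufficiently small multiple of $\min\{s,d_s\}$. Fix a smooth probability density $\psi$ supported in $B_\eta$.
\item By (\ref{eff}), take $L_0$ so large that $e^{-c_1s}\Delta L_0^n/(m_0|B_1|)<\theta$. Put $\ell=L_0\eps$.
\item Take a small $\vartheta\in(0,s)$. By the Arzel\`a--Ascoli theorem, divide the individuals into $K$ classes, with $K$ independent of $\eps$, so that the paths $\tilde\gamma_i$ of one class are within uniform distance $\vartheta$ of each other.
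\end{itemize}

\noindent b) {\it Preparation of the crowd.}

Let everyone first move with the field $b$, for a time $C\eps$. The clearance remains at least $\delta/2$. By taking $C$ large, everyone is brought to a distance from the walls that exceeds any prescribed multiple of $\eps$. We then apply Proposition \ref{p:box}. Its displacements are $O(\eps)$, with a constant independent of $C$. Hence we can ensure that no wall is touched, and that the centers of the crates end in $\{d\ge2\ell\}$. The followers remain in the region where $b=f$, and $|\dot x_i-f(x_i)|\le M$ for all $i$. So this part of the process is admissible.

From now on, only crates are translated. By Lemma \ref{l:crate}, it is enough to keep their centers $\ell$-separated and away from the walls, and to check (\ref{trunc}). By H2, any speed at most $c_0$ is allowed. We let the centers follow $\Phi_{s'}$, $0\le s'\le s$, at such a speed. This takes time $O(s)$, and leaves them $(1+\delta_2)\ell$-separated.

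For each crate $a$, choose a member $i(a)$, and put $p_a(t)=\tilde\gamma_{i(a)}(t)$. The center of the crate is now at $p_a(0)+o(1)$, uniformly in $a$.

\medskip
\noindent c) {\it Transport of the crates.}

The total volume of the crates is bounded by some $V$ independent of $\eps$ and $\vartheta$. Comparing each complete crate with its $m_0$ members, we obtain
\[
\ell^n\sum_a\psi(x-p_a(t))\le\frac{L_0^n}{m_0|B_1|}\,|B_\eps|\sum_i\psi(x-\tilde\gamma_i(t))+\vartheta\big(V\sup|\nabla\psi|+\sup\psi\big).
\]
Fix $\vartheta$ sufficiently small. Then, for each $t$, the right-hand side is at most $\theta$ for all $x$ once $\eps$ is small. Indeed, weak convergence of the measures implies uniform convergence of their convolutions with $\psi$.

Let $W$ be a finite $\eta$-net of a ball containing all the velocities $\dot p_a$. Take $\tau=T/J\le\min\{\tau_0,\eta\}$, put $p_{aj}=p_a(t_j)$, and choose $w_{aj}\in W$ within $\eta$ of $(p_a(t_{j+1})-p_a(t_j))/\tau$. Proposition \ref{p:lanes}, with $\delta_2$ in place of $\delta$, provides the paths $z_a$.

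These paths jump at a number of times that is independent of $\eps$. We count as one more jump the passage from the present centers to the points $z_a(0)$. Rounding the velocities causes jumps of at most $\eta\tau$ at each $t_j$. Thus, by (\ref{jumps}), the maximal sizes of the jumps add up to at most $(T+2)\eta+o(1)$.

At each jump, we suspend the motion along the $z_a$, and perform the jump by Proposition \ref{p:route} at speed $c_0$. These interruptions have total duration $O(C_{\delta_2}\eta)=O(s)$. At all times, the center of crate $a$ is within $O((1+C_{\delta_2})\eta)$ of the current point of $p_a$. By the choice of $\eta$, this is less than $\min\{s,d_s/2\}$, and so no wall is touched.

Between the jumps, we traverse the $z_a$ with velocities $w_{aj}/(1+C_*s)$, where $C_*$ is a constant. A member of crate $a$ is then at a point $x$ within $O(s)$ of $\gamma_{i(a)}(t_j)$. Since $\gamma_{i(a)}\in\Omega_T$ and $D\Phi_s={\rm Id}+O(s)$, we have $|w_{aj}-f(x)|\le M+O(s)$. Therefore
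\[
\Big|\frac{w_{aj}}{1+C_*s}-f(x)\Big|\le\frac{M+O(s)+C_*s(M-2c_0)}{1+C_*s}\le M
\]
if $C_*$ is large enough, independently of $s$.

The process is admissible, it lasts at least $T$, and its delay with respect to the plan is $O(s)$. Each member $i$ of crate $a$ satisfies $|\gamma_i-p_a|\le\vartheta+O(s)$. Hence the tracking error on $[0,T]$ is $O(s)$, and Theorem \ref{t:main} is proved. \qed

\medskip
\noindent d) {\it Proof of Theorem \ref{t:time}.}

Each point of $Q\cap\overline{B_R}$ has a relative neighborhood that can be taken into $E$ by a smooth isotopy within $Q$: first use $\Phi_s$, and then move along a curve in the interior of $Q$. Cover $Q\cap\overline{B_R}$ by finitely many such neighborhoods, pass to a Borel partition, and leave the points of $E$ at rest. This gives a motion into $E$ which multiplies the supremum of any density by at most a constant $C$. At speed at most $c_0$, it shows that $D_\eps$ is bounded. By H3, $\rho_0$ has density at most $\Delta$. If we first follow $\Phi_s$ slowly until the density is below $\Delta/C$, we obtain (\ref{macro}). Thus, $T^*<\infty$.

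Clearly $T_\eps(\alpha)\ge T_\eps(1)\ge D_\eps$. Consider evacuating processes whose final times converge to $T$, and extend their paths by constants. The measures $|B_\eps|\sum_i\delta_{x_i(\cdot)}$ on $\Omega_T$ have a weak limit point. By H4, (\ref{con}), and the closedness of $E$, it satisfies (\ref{macro}). Hence $\liminf T_\eps(1)\ge T^*$.

For the upper bound, pass to a subsequence along which $D_\eps\to D$, and take $T>\max\{T^*,D\}$. Since paths may rest, there is a measure $P$ satisfying (\ref{macro}). Let $\bar P$ be its normalization. By H4, the normalized initial measures converge in the Wasserstein distance. Disintegrating optimal couplings, we find probability measures $P_i$ on $\Omega_T$, and positive numbers $r_\eps\to0$, such that
\[
\frac1N\sum_iP_i=\bar P,\qquad \frac1N\sum_i\int|\gamma(0)-x_i^0|\,dP_i(\gamma)\le r_\eps^2 .
\]
Draw the $\gamma_i$ independently, with laws $P_i$. Whenever $|\gamma_i(0)-x_i^0|>r_\eps$, replace $\gamma_i$ by a path in $\Omega_T$ from $x_i^0$ to $E$. The expected proportion of replacements is at most $r_\eps$. By Chebyshev's inequality, $|B_\eps|\sum_i\delta_{\gamma_i}$ converges weakly to $P$ in probability.

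Suitable realizations therefore form a plan which satisfies condition 1 and ends in $E$. Prolong it by a slow dilation about the origin, for an arbitrarily short time $\eta$. Condition 1 is preserved, and the paths now end at a fixed positive distance from $B_R$. By Theorem \ref{t:main}, $o(N)$ stewards bring everyone into $E$ at time $T+\eta$. Letting $\eta\downarrow0$ and $T\downarrow\max\{T^*,D\}$ proves the claim for fixed $\alpha$. A diagonal argument gives the sequence $\alpha_\eps$. \qed

\section{Conclusions}\label{s:concl}

For equal hard spheres in dimension two or three, and under H1--H4, an arbitrarily small fraction of stewards is asymptotically as effective as control of the whole crowd. The moving sets, which are part of the data in \cite{PK}, arise here as part of an asymptotically optimal strategy. The limit problem retains only two features of the contact dynamics, the truncation level and the packing density.

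Several questions remain. The scattering argument relies on compactness, and gives no rate for the number of stewards or for the convergence. The strategy uses the exact initial positions and a common spontaneous velocity, so it does not cover noise or populations with conflicting goals. Finally, one may bound the force of each steward. In that case the limit should depend on the product of this bound and the fraction of stewards.

\section*{Appendix}

This appendix contains the proofs of Propositions \ref{p:lower}, \ref{p:route} and \ref{p:lanes}.

\medskip
\noindent{\bf Proof of Proposition \ref{p:lower}.}
(i) If $|v|\le|v'|$, then
\begin{equation}\label{hypo}
\langle v,v-v'\rangle=\tfrac12\big(|v|^2-|v'|^2+|v-v'|^2\big)\le\tfrac12|v-v'|^2 .
\end{equation}
Let $x$ and $x'$ be two solutions with the same stewards' motion. Apply (\ref{hypo}) to $v=x_i-x_j$ and $v'=x_i'-x_j'$ at each contact of $x$, and symmetrically at each contact of $x'$. At a wall contact, the smoothness of $\partial Q$ gives $\langle\nabla d(x_i),x_i-x_i'\rangle\le C|x_i-x_i'|^2$. Since $x_i=x_i'$ for $i\in S$, we get
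\[
\frac{d}{dt}|x-x'|^2\le C\Big(1+\sum(\lambda_{ij}+\lambda'_{ij})+\sum(\mu_i+\mu'_i)\Big)|x-x'|^2 .
\]
The coefficient is integrable, and Gronwall's lemma yields $x=x'$.

(ii) Suppose that $Z\subset\{z\}$. Then $\sum_i\langle F_i,\xi_i-z\rangle$ equals four times the sum of the multipliers, which proves regularity.

The second claim is the finiteness of the set of critical radii, cf.\ \cite{BBK}. After rescaling, $Z$ is fixed and the contact distance is $r=2/\sigma$. Fix a set $\mathcal G$ of pairs, and let $h_\pi(\xi)$ be the squared distance of the pair $\pi$. The triples $(\xi,\lambda,r)$ with $r>0$ and
\[
h_\pi(\xi)=r^2\ \ (\pi\in\mathcal G),\qquad \lambda\ge0,\qquad\sum_{\pi\in\mathcal G}\lambda_\pi=1,\qquad\sum_{\pi\in\mathcal G}\lambda_\pi\nabla h_\pi(\xi)=0
\]
form a semialgebraic set. This set is a finite union of connected smooth manifolds. Along a smooth curve in it, $(r^2)'=\sum\lambda_\pi\langle\nabla h_\pi,\xi'\rangle=0$. So $r$ takes finitely many values. There are finitely many sets $\mathcal G$, and every failure of regularity produces such a triple.

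(iii) There is a constant $C$ such that $\sum\lambda\le C|F|$ for all contact forces. Otherwise, we could find a sequence with a fixed contact graph, with $\sum\lambda=1$, and with $F\to0$. The components of the graph that contain a point of $Z$ are bounded. The others can be translated to fixed, distinct, remote places. A limit point then contradicts regularity.

Regularity is the Mangasarian--Fromovitz condition for $C_Z$. Hence, in view of (\ref{hypo}), the proximal normals to $C_Z$ are exactly the vectors $-F$, and
\[
\langle -F,\xi'-\xi\rangle\le C|F|\,|\xi'-\xi|^2\qquad\mbox{for all }\xi'\in C_Z .
\]
Thus, $C_Z$ is uniformly prox-regular. For such a set, and for $g$ as in the statement, the inclusion $\dot\xi\in g(t,\xi)-N_{C_Z}(\xi)$ has a unique absolutely continuous solution from each initial point, \cite{ET}. The multipliers can be selected measurably.

The derivative of each constraint vanishes a.e.\ on the set of times where it is active. So $\langle F,\dot\xi\rangle=0$, which gives $|F|^2=-\langle F,g\rangle$ and $|F|\le|g|$. The multipliers are therefore bounded. The last displayed inequality and Gronwall's lemma give (\ref{stab}). \qed

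\medskip
\noindent{\bf Proof of Proposition \ref{p:route}.}
By scaling, let $\ell=1$. Put $h=1+\delta/2$, and round each coordinate of $p_a$ down to $h\Z$, obtaining a point $q_a$. If two coordinates differ by at least $1+\delta$, the rounded ones differ by at least $h$, in the same order. So the linear motion from $(p_a)$ to $(q_a)$ keeps the family $h$-separated. Define $q_a'$ in the same way. It remains to go from $(q_a)$ to $(q'_a)$.

The contents, possibly empty, of two adjacent sites of $h\Z^n$ can be exchanged in bounded time. To see this, apply Lemma \ref{l:exp} about their midpoint, with $(1-\kappa)h=1$, $A=4$ and $r=2h$. The two sites go to Euclidean distance $2h$ from the midpoint, and all others to distance at least $2\sqrt5h$. Since $2\sqrt5-2>\sqrt3$, we can turn the pair by the angle $\pi$ about the midpoint. We then undo the deformation. Only a bounded neighborhood is affected. By grouping the exchanges according to their direction and their position modulo a fixed integer, any family of disjoint exchanges is performed in bounded time.

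We use two results of Alon, Chung and Graham \cite{ACG}. Let ${\rm rt}(G)$ be the number of rounds of disjoint exchanges along edges that is needed to realize every permutation of the vertices of a graph $G$. Then ${\rm rt}(G)\le k$ for a path with $k$ vertices, and ${\rm rt}(G\times G')\le2\,{\rm rt}(G)+{\rm rt}(G')$ for a Cartesian product. Consequently, arbitrary permutations within disjoint boxes with at most $2k$ sites per side are performed simultaneously in time $O(k)$.

Put $D_1=D+h$. Since $h<1+\delta$, there is an integer $k=O(D+1)$ with
\[
kh\ge D_1,\qquad \frac{kh+2D_1}{1+\delta}+1\le k .
\]
Divide the grid into cubic boxes of $k^n$ sites. A {\it virtual position} of $a$ is a point each of whose coordinates is taken from $q_a$ or from $q'_a$. It is within $D_1$ of $p_a$ in the maximum norm. A cube of side $t$ contains at most $(t/(1+\delta)+1)^n$ of the points $p_a$. Hence, for any choice of one virtual position per index, no box contains more than $k^n$ of them.

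Starting from $q_a$, we change the virtual positions to $q'_a$ one coordinate at a time, and keep each cube in the box of its virtual position. The change of one coordinate takes a virtual position at most to an adjacent box. We first make the changes that cross even-numbered interfaces, and then the others. In each of these two stages the boxes are grouped in disjoint pairs. As no box is over capacity, a permutation of the sites of each pair puts all the cubes in the right boxes. After $2n$ stages, a last permutation within each box takes every cube to $q_a'$. The total time is $O(D+1)$. \qed

\medskip
\noindent{\bf Proof of Proposition \ref{p:lanes}.}
Write $W=\{w_1,\dots,w_K\}$, and let $\bar w=1+\max_k|w_k|$. Consider, for each $\ell$, a family of points moving with constant velocities from $W$ on a compact time interval. We call this sequence of families a {\it stream of density at most $\rho$} if the following hold.
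\begin{itemize}
\item There are compact sets $A_k$, independent of $\ell$, such that the points with velocity $w_k$ lie in $A_k+tw_k$. These $K$ sets are pairwise disjoint at each time $t$ of the interval.
\item For each $k$, each time, and each compact set $F$, the number of points with velocity $w_k$ in $F$ is at most $(\rho|F|+o(1))\ell^{-n}$.
\end{itemize}
We split the points into streams of low density, merge these streams, and finally put the points on a grid.

\smallskip
\noindent a) {\it Splitting.}

Fix $q>0$ with $\theta+(2K+1)q<(1+\delta)^{-n}$. Put $\Gamma=V\sup|\nabla\psi|$ and $\tau_0=q/(4\bar w\Gamma)$. Pass to a subsequence with $\sum\ell^n<\infty$, along which the functions
\[
\ell^n\sum_{a:\,w_{aj}=w_k}\psi(\,\cdot-p_{aj})
\]
converge uniformly to limits $\rho_{kj}$. Then $\sum_k\rho_{kj}\le\theta$, and every partial sum over $k$ is $\Gamma$-Lipschitz.

Draw the $\xi_a$ with density $\psi$, and numbers $u_a$ uniformly in $[0,1]$, all independently. Tested against a bounded continuous function, the measure
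\[
\ell^n\sum_{a:\,w_{aj}=w_k}\delta_{(p_{aj}+\xi_a,\,u_a)}
\]
has variance $O(\ell^n)$. By the Borel--Cantelli lemma, applied to a countable dense set of test functions, it converges weakly to $\rho_{kj}(x)\,dx\,du$ almost surely, for all $k$ and $j$. Fix such a realization.

Now fix $j$, drop this index, and take $t_j$ as the origin of time. Put $H_k=\sum_{l<k}(\rho_l+2q)$. To a point $x=p_{aj}+\xi_a$ with velocity $w_k$, give the height $H_k(x)+u_a\rho_k(x)$. The $i$-th layer consists of the points with height in $[iq,(i+1)q)$. There are at most $\theta/q+2K+1$ layers.

Each layer is a stream of density at most $q$ on $[0,\tau]$. Indeed, for compact $F$, the closed set
\[
\{(x,u)\in F\times[0,1]:\ iq\le H_k(x)+u\rho_k(x)\le(i+1)q\}
\]
has limit measure at most $q|F|$, which gives the density bound. Let $A_k$ be its projection onto the variable $x$, when $F$ is a large closed ball. If $x\in A_k$ and $x'\in A_l$, with $k<l$, then $H_l(x)\ge(i+2)q$ and $H_l(x')\le(i+1)q$. So $|x-x'|\ge q/\Gamma>2\bar w\tau$, and the moving sets remain disjoint.

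\smallskip
\noindent b) {\it Merging.}

Consider two streams on one interval, with densities at most $\rho$ and $\rho'$, and let $\bar\rho>\rho+\rho'$. We claim that the interval has a finite partition with the following property. On each piece, the union of the streams becomes a stream of density at most $\bar\rho$, after each point is shifted by a constant vector. The bound on these vectors can be taken arbitrarily small, with the partition fixed.

Let $g>0$ bound from below, at all times, the distances between the sets of any one stream. Choose pieces of length at most $g/(16\bar w)$. Start the time at the beginning of a piece, and let $A_k$ and $A'_l$ be the sets of the two streams at that moment. Define
\[
Z_{kl}=\{x:\ {\rm dist}(x,A_k)\le g/4,\ \ {\rm dist}(x,A'_l)\le g/4\}.
\]
Two different sets $Z_{kl}$ are at least $g/2$ apart.

Since $n\ge2$, we can choose a unit vector $e_{kl}$ orthogonal to $w_k-w_l$. Take any $r>0$ with $(2\sqrt n+1)r\le g/8$. Cover $Z_{kl}$ by the half-open cubes that meet it, from a grid of side $r$ having a vertex at the origin and an axis along $e_{kl}$. Cubes belonging to different pairs $(k,l)$ are disjoint.

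Let $2\varsigma=1-(\rho+\rho')/\bar\rho$. In each selected cube, write the coordinate along $e_{kl}$ as $r(i+t)$, with $i\in\Z$ and $0\le t<1$. Replace $t$ by
\[
\frac{\rho}{\bar\rho}\,t\quad\mbox{for the first stream},\qquad \frac{\rho}{\bar\rho}+\varsigma+\frac{\rho'}{\bar\rho}\,t\quad\mbox{for the second stream},
\]
and keep the other coordinates. Outside the selected cubes, change nothing. This defines maps $\Psi$ and $\Psi'$ that move points by at most $\sqrt n\,r$.

These maps are affine on each of finitely many cubes, send each cube into itself, and have Jacobians $\rho/\bar\rho$ and $\rho'/\bar\rho$ there. For compact $F$, the set $\Psi^{-1}(F)$ is therefore contained in a compact set of volume at most $\bar\rho|F|/\rho$, and similarly for $\Psi'$. So each shifted family satisfies the density bound with $\bar\rho$.

It remains to show that the closures of all the sets $\Psi(A_k)$ and $\Psi'(A_l')$ stay pairwise disjoint as they move. This also gives the density bound for the union. Within one stream, the distances are at least $g-2\sqrt n\,r>0$. Suppose that $x\in A_k$ and $x'\in A'_l$, where $k=l$ is allowed, and that $\Psi(x)+tw_k$ and $\Psi'(x')+tw_l$ are within $r$ at some time of the piece. Then
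\[
|x-x'|\le(2\sqrt n+1)r+g/8\le g/4 ,
\]
so both $x$ and $x'$ belong to $Z_{kl}$. The coordinates of $\Psi(x)$ and $\Psi'(x')$ along $e_{kl}$ thus differ by at least $\varsigma r$. This difference is constant in time, by the choice of $e_{kl}$. Hence the two moving sets are always at least $\varsigma r$ apart, and the claim follows.

\smallskip
\noindent c) {\it Conclusion.}

On each interval $[t_j,t_{j+1}]$, merge the first two layers. On each resulting piece, merge the outcome with the third layer, and so on. After finitely many operations we have a finite partition of $[0,T]$. By the choice of $q$, we can arrange that on each of its intervals all the points form one stream, of density at most $\bar\rho<(1+\delta)^{-n}$.

At the beginning of such an interval, take a grid of cubes of a small side $r$, independent of $\ell$ and much smaller than the distances between the sets of the stream. A cube contains points of only one velocity, and at most $(\bar\rho+o(1))r^n\ell^{-n}$ of them. It contains $((1+\delta)^{-n}+o(1))r^n\ell^{-n}$ sites of the lattice $(1+\delta)\ell\Z^n$. Only finitely many cubes are involved. So, for small $\ell$, we can shift the points to distinct sites of their cubes. Points with the same velocity are then $(1+\delta)\ell$-separated throughout the interval. Points with different velocities stay a fixed positive distance apart.

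Let $\sigma_a$ be the sum of all the shifts. The number of stages of the construction is fixed in advance. At each stage, the size of the shifts is chosen after the corresponding partition. Its contribution to the left-hand side of (\ref{jumps}) can therefore be made arbitrarily small, and (\ref{jumps}) follows. \qed

\end{document}
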